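# Active Learning Halfspaces with Tsybakov Noise: The Exact Limits of Margin-Based SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhang (2024) showed that projected SGD on a sigmoid loss, with margin-based label queries, learns $d$-dimensional halfspaces under Tsybakov noise with $\alpha>\frac13$ from $\tilde O(d(\frac1\epsilon)^{\frac{8-6\alpha}{3\alpha-1}})$ labels. We determine how far this approach can be pushed. For every non-increasing margin loss, every margin-based query rule and every adaptive choice of step sizes, SGD in high dimension needs $\tilde\Omega(d(\frac1\epsilon)^{\mu})$ labels, where
$$\mu=\max\Big\{\frac{3-3\alpha}{3\alpha-1},\ \frac{2-2\alpha}{\alpha}\Big\}.$$
The bound is unconditional, holds for Gaussian data, and allows the method to be tuned with full knowledge of the distribution. It is also tight: with a data-independent parameter schedule, the update of Li and Zhang attains every exponent above $\mu$ under all well-behaved distributions. With constant parameters, the optimal exponent is exactly $\frac{\max\{3-3\alpha,\,1+\alpha\}}{3\alpha-1}$.

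## 1 Introduction

An active learner sees unlabeled examples from a distribution $D$ over $\mathbb R^d\times\{\pm1\}$ and pays only for the labels it requests. We study active learning of halfspaces $h_w(x)=\operatorname{sign}\langle w,x\rangle$. The goal is excess error $\operatorname{err}(w)-\operatorname{err}(w^*)\le\epsilon$, where $\operatorname{err}(w)=\mathbb P(h_w(x)\ne y)$, under the following noise model.

**Definition 1 (Tsybakov noise condition; Tsybakov, 2004).** Let $\eta(x)=\mathbb P(y\neq h_{w^*}(x)\mid x)$ for a unit vector $w^*$. For $\alpha\in(0,1)$, $D$ satisfies the $(A,\alpha)$-TNC if $\mathbb P(\frac12-\eta(x)\le t)\le At^{\frac{\alpha}{1-\alpha}}$ for every $t\in[0,\frac12]$.

For structured marginals, the following is known.

- Without computational constraints, $\tilde O(d\epsilon^{-(2-2\alpha)})$ labels suffice under isotropic log-concave marginals (Balcan and Long, 2013).
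- Diakonikolas et al. (2020b) give a polynomial-time passive learner with $(d/\epsilon)^{O(1/\alpha)}$ samples.
- Zhang and Li (2021) give an efficient active learner with $\tilde O(d\epsilon^{-\frac{2-2\alpha}{2\alpha-1}})$ labels for $\alpha>\frac12$.
- Li and Zhang (2024) reach $\alpha>\frac13$ with Active-PSGD, which seeks a stationary point of a sigmoid loss. They conjecture that the iteration complexity of this search is essentially optimal, and ask whether an efficient learner can reach the exponent $2-2\alpha$.

These results do not say how much of the exponent $\frac{8-6\alpha}{3\alpha-1}$ is due to the analysis, how much to the choice of loss and parameters, and how much to SGD itself.

**Our contributions.** We answer all three questions. For $\alpha\in(\frac13,1)$, let
$$\mu=\max\Big\{\frac{3-3\alpha}{3\alpha-1},\frac{2-2\alpha}{\alpha}\Big\},\qquad \mu_0=\frac{\max\{3-3\alpha,\,1+\alpha\}}{3\alpha-1}.$$
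The two terms of $\mu$ cross at $\alpha=\frac23$, and $\mu_0=\mu$ for $\alpha\le\frac12$.

Our main result, Theorem 1, is a lower bound for every *margin-based SGD* method (Definition 3) when $d\ge\operatorname{poly}(\frac1\epsilon)$. Such a method needs $\tilde\Omega(d\epsilon^{-\mu})$ labels, and $\tilde\Omega(d\epsilon^{-\mu_0})$ if its step size is constant. For $\alpha\le\frac13$ it needs a number of labels superlinear in $d$. So no choice of loss, query rule or step size removes the pole at $\alpha=\frac13$ or reaches the exponent $2-2\alpha$.

Theorem 2 shows that both exponents are tight. On the range $\alpha\in(\frac13,\frac12]$ opened up by Li and Zhang, their iteration with a larger constant step is optimal in the whole class.

| Work | Exponent of $1/\epsilon$ | $\alpha=0.4$ | $\alpha=0.6$ | Type of bound |
|---|---|---|---|---|
| Balcan and Long (2013), inefficient | $2-2\alpha$ | 1.2 | 0.8 | upper |
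| Zhang and Li (2021) | $\frac{2-2\alpha}{2\alpha-1}$ | – | 4 | upper |
| Li and Zhang (2024) | $\frac{8-6\alpha}{3\alpha-1}$ | 28 | 5.5 | upper |
| This work, constant step | $\mu_0$ | 9 | 2 | lower and upper |
| This work, any tuning | $\mu$ | 9 | 1.5 | lower and upper |

*Table 1: Exponents in label bounds that are linear in $d$. Our rows concern margin-based SGD with $d\ge\operatorname{poly}(\frac1\epsilon)$. For $\alpha>\frac12$, the last upper bound has an arbitrarily small additive loss in the exponent.*

**Key idea 1: A trap powered by the noise of SGD.** We build a distribution with a thin region that the iterate must cross. There, the mean update points forward only if the iterate is very close to a certain plane, and otherwise it points backward. Each stochastic step pushes the iterate off this plane, so only tiny steps make progress.

**Key idea 2: The noise cannot obstruct a whole trajectory.** Earlier analyses charge every iterate for the noisiest possible band around a hyperplane. But bands at different angles from $w^*$ are nearly disjoint, so the TNC allows only a few of them to be that noisy.

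**Key idea 3: One schedule for all positions of the traps.** The best step size depends on where the noisy bands are, which the learner does not know. A recursive schedule handles every placement at nearly the optimal cost.

## 2 Related Work

**SGD for noisy halfspaces.** The sigmoid loss and its gradient estimate are due to Diakonikolas et al. (2020a) for Massart noise. Li and Zhang (2024) adapted them to the TNC and added a query rule inspired by Guillory et al. (2009). Our inequality (4) is a form of their estimate, and we keep their bandwidth. Like Yan and Zhang (2017) and Zhang and Li (2021), we track the distance to $w^*$ rather than the loss.

**Lower bounds for classes of algorithms.** Convex surrogates can fail under Massart noise (Awasthi et al., 2016; Diakonikolas et al., 2019). Those results do not apply to non-convex losses. The bounds of Arjevani et al. (2023) concern stationary points of worst-case smooth functions, and do not bound the labels needed to learn a halfspace. Describing high-dimensional SGD by a few overlaps, and optimizing over its update rule, is an approach from statistical physics (Kinouchi and Caticha, 1992). Ben Arous et al. (2021) prove rigorous bounds for online SGD through such overlaps.

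**Tools from other areas.** Lemma 4 uses the second-moment argument of Córdoba (1977) for the Kakeya problem. The recursion in Lemma 6 is that of universal trees for parity games (Jurdziński and Lazić, 2017; Czerwiński et al., 2019).

## 3 Preliminaries

Write $\kappa=\frac{1-\alpha}{\alpha}$, so that $\alpha>\frac13$ means $\kappa<2$, and
$$\frac{3\kappa}{2-\kappa}=\frac{3-3\alpha}{3\alpha-1},\qquad \frac{2+\kappa}{2-\kappa}=\frac{1+\alpha}{3\alpha-1}.$$
Let $f(x)=\mathbb E[y\mid x]$. Under the TNC, $f$ has the sign of $\langle w^*,x\rangle$ and $\mathbb P(|f|\le t)\le At^{1/\kappa}$ for all $t\ge0$. The excess error of $w$ equals $\mathbb E[|f|\,\mathbf 1(h_w\ne h_{w^*})]$.

We write $\angle(\cdot,\cdot)$ for angles and $z_+=\max(z,0)$. The constants $c,C>0$ may change from line to line and depend only on the noise and distribution parameters. The notations $\tilde O$ and $\tilde\Omega$ hide factors $\operatorname{polylog}(d,\frac1\epsilon,\frac1\delta)$.

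**Definition 2 (Well-behaved distributions; Diakonikolas et al., 2020b).** The marginal $D_X$ is well-behaved, with parameters $L,R,U,\beta$, if the following hold. Every two-dimensional projection has a density that is at most $U$ everywhere and at least $L$ on the disk of radius $R$. For every unit $n$ and $t>0$, $\mathbb P(|\langle n,x\rangle|\ge t)\le e^{1-t/\beta}$.

For such marginals and all $\zeta\in(0,1)$, Zhang and Li (2021, Lemma 26) show that
$$\mathbb P(h_w\ne h_{w'})\le 4U\beta^2\ln^2(6/\zeta)\,\angle(w,w')+\zeta.\tag{1}$$

**Definition 3 (Margin-based SGD).** The method keeps a unit vector $w$. Its initial value $w_0$ is fixed in advance or uniformly random. Before each fresh example $x$, it chooses a query rule $q:\mathbb R\to[0,1]$ and a step rule $\psi:\mathbb R\times\{\pm1\}\to[0,\infty)$. Both may depend on the entire past and on $D$. Let $u=\langle w,x\rangle$ and $x_\perp=x-uw$. With probability $q(u)$, the method queries $y$ and sets
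$$w\leftarrow\frac{w+\psi(u,y)\,y\,x_\perp}{\|w+\psi(u,y)\,y\,x_\perp\|}.$$
We write $w_i$ for the iterate after $i$ labels.

This covers projected SGD on any non-increasing loss of $y\langle w,x\rangle/\|w\|$, with any margin-based importance sampling. The loss may change at every step. Active-PSGD is the case in which $\psi$ is constant (its step size divided by $\sigma$) and $q$ is
$$q_\sigma(u)=\frac{e^{u/\sigma}}{(1+e^{u/\sigma})^2}.$$

## 4 Construction and Algorithm

Sections 4.1 and 4.2 prepare the lower bound, and Sections 4.3 and 4.4 the upper bound. The lemmas are proved in Appendix A.

### 4.1 The hard distribution

Let $a\le\frac14$ be a small absolute constant, fixed in the proof of Lemma 2, and put $\theta=5000\epsilon/a$. Choose a width $\tau\in(0,\theta/20]$, subject to $\tau\ge\theta^{2/(2-\kappa)}$ if $\kappa<2$. Set
$$\rho=\tau^\kappa,\qquad\omega=\frac{\tau}{4\sqrt{\ln(1/\rho)}}.$$
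As $\epsilon\to0$, the quantities $\rho$, $\omega/\theta$ and $\theta\rho/\omega$ tend to zero uniformly in $\tau$. We take $\epsilon$ small enough that all three are small. In particular, $\theta\rho\le\omega/4$.

The distribution $D_\tau$ has $x\sim N(0,I_d)$, $w^*=e_1\cos\theta+e_2\sin\theta$, and
$$f(x)=\tfrac18\big(h_{w^*}(x)-h_{e_2}(x)\big)+a\,g(x_1)\,h_{w^*}(x),$$
where
$$g(t)=\begin{cases}\rho,&|t|\le\tau,\\ \max\{\rho,\min\{1,t^2/\theta^2\}\},&|t|>\tau.\end{cases}$$
The first term of $f$ makes labels reliable where $w^*$ and $e_2$ disagree. It never contradicts $w^*$, yet it drives SGD away from $e_2$, the direction in which an iterate at $e_1$ must move. The second term supplies the signal that the TNC requires. Note that $|f|\le\frac12$.

**Lemma 1.** $D_\tau$ satisfies the $(A,\alpha)$-TNC for all $A\ge A_0:=(2/a)^{1/\kappa}$. Every $w$ with $\angle(w,w^*)\ge\theta/2$ has excess error greater than $\epsilon$.

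For a unit vector $w$, let $P=(p_1,p_2)$ be its projection onto $\operatorname{span}(e_1,e_2)$, and let $\ell=\sqrt{1-\|P\|^2}$ be its distance from that plane. The mean update at margin $u$ is $G=\mathbb E[y\,x_\perp\mid\langle w,x\rangle=u]$. Define
$$\Phi_1(P)=p_2+\theta\rho\,b,\qquad b=\frac{\theta^2\rho}{\theta^2\rho+\ell^2},\qquad\text{so that}\qquad\nabla\Phi_1=e_2+\frac{2b^2}{\theta}P.$$
This potential measures progress along $e_2$, with a small bonus for staying near the plane.

**Lemma 2.** Let $\Upsilon=\min\{1,(u^2+\ell^2)/\theta^2\}$. If $0\le p_2\le\omega$ and $|u|\le1/\theta$, then $\langle\nabla\Phi_1,G\rangle\le C\rho-c\Upsilon$.

### 4.2 From small drift to a long crossing time

Step sizes in Definition 3 are unbounded, so we use the *effective step*
$$h=\max_{y=\pm1}h_y,\qquad h_y=\frac{\psi(u,y)}{\sqrt{1+\psi(u,y)^2d}}\le\frac1{\sqrt d}.$$

**Lemma 3.** Run a margin-based SGD method on $D_\tau$, with $d\ge C$. Let $0<H\le1$, $K\ge2/H$ and $B\ge0$. Let $\Phi$ be a function on the unit disk whose gradient and Hessian have norm at most $K$. Suppose that for all $\gamma\in[0,1]$:

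1. if $\Phi(P)\le H/2$, then $\Phi((1-\gamma)P)\le H/2$;
2. if $H/2<\Phi(P)<H$, then $\Phi((1-\gamma)P)\le\Phi(P)-\gamma H/4$;
3. if $H/2<\Phi(P)<H$ and $|u|\le1/\theta$, then $h\langle\nabla\Phi,G\rangle_+-\frac{h^2d}{20}\langle\nabla\Phi,P\rangle\le B$.

Suppose $\Phi\le H/2$ initially. Then the probability that $\Phi$ reaches $H$ within $N$ labels, with $|u|\le1/\theta$ at all queries up to that time, is at most $CN(B/H+K^Cd^{-3/2})$.

### 4.3 Progress along a trajectory

Now let $D$ be any distribution with a well-behaved marginal that satisfies the TNC with $\kappa<2$. Let $\Lambda=C_*\ln\frac{2d}{\epsilon\delta}$. The constant $C_*$ is chosen last, so that $\Lambda$ exceeds all other constants and $e^{-\Lambda/\beta}$ is below every fixed power of $\frac{\epsilon\delta}{d\Lambda}$ that we need.

A *stage* starts with $\angle(w,w^*)\le\bar r$ and aims for $\angle(w,w^*)\le r$. Here $\frac{\epsilon}{2\Lambda^3}\le r\le\frac1{10}$ and $r\le\bar r\le3$. It uses the query rule $q_\sigma$, and we set
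$$\sigma=(r/\Lambda^2)^{\frac2{2-\kappa}}\le\min\{r/100,R/2\},\qquad d_r=d+r/\sigma.$$

For a unit $w$, write $w^*=w\cos\vartheta+n\sin\vartheta$, where $\vartheta=\angle(w,w^*)$ and $n\perp w$ is a unit vector. Put $z=\langle n,x\rangle$. The signal in the band of $w$ is
$$\lambda(w)=\sigma^{-1}\,\mathbb E[|f|\mathbf 1_{T(w)}],\qquad T(w)=\{|u|\le\sigma,\ R/4\le|z|\le R/2\}.$$
Definition 2 gives $LR\sigma\le\mathbb P(T(w))\le UR\sigma$.

The *checkpoints* are the integers $k\ge0$ for which $s_k:=\bar r+r/4-k\sigma$ is at least $3r/4$. Let
$$\lambda_k=\inf\{\lambda(w):|\angle(w,w^*)-s_k|\le3\sigma\}.$$

**Lemma 4.** There is a constant $c_1>0$ such that, with $\underline\lambda(t)=c_1(t/\Lambda)^\kappa$, any $m$ checkpoints include one with $\lambda_k\ge\underline\lambda(m\sigma)$. Equivalently, the $m$-th smallest $\lambda_k$ is at least $\underline\lambda(m\sigma)$.

Call a step size $\psi$ *safe for $k$* if $\psi\le r\lambda_k/(d_r\Lambda^5)$. The process *holds $k$* if its angle to $w^*$ was at most $s_k$ at some time up to the present, and all steps since then were safe for $k$.

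**Lemma 5.** There is a constant $C_1$ with the following property. Fix a deterministic sequence of $\operatorname{poly}(d,\Lambda,\frac1\epsilon)$ step sizes, one per label, each safe for some checkpoint. With probability at least $1-\delta/\Lambda$, at all times and for all $k$:

1. if the process holds $k$, its angle to $w^*$ is at most $s_k+\sigma$;
2. if it holds $k-1$, and then takes steps safe for $k$ whose sizes sum to at least $C_1\Lambda\sigma/\lambda_k$, it holds $k$ afterwards.

### 4.4 A step size schedule

Fix an integer $J\ge2$ and let $\Gamma=(\frac r{5\sigma})^{\kappa/(J-1)}$. For $j=1,\dots,J$, put
$$\lambda^{(j)}=\frac{\underline\lambda(r/5)}{\Gamma^{j-1}},\qquad\psi_j=\frac{r\lambda^{(j)}}{d_r\Lambda^5},\qquad N_j=\Big\lceil\frac{C_1\Lambda\sigma}{\psi_j\lambda^{(j)}}\Big\rceil.$$

> **Algorithm 1:** $\mathrm{Schedule}(j,M)$
> 1. If $j>J$ or $M<N_j$, return.
> 2. Run $\mathrm{Schedule}(j,M/2)$.
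> 3. Run the update of Definition 3 with $q_\sigma$ and $\psi_j$ for $N_j$ labels.
> 4. Run $\mathrm{Schedule}(j+1,M)$.
> 5. Run $\mathrm{Schedule}(j,M/2)$.

The *level* of checkpoint $k$ is the least $j$ with $\lambda^{(j)}\le\lambda_k$. It exists by Lemma 4, since $\lambda^{(J)}=\underline\lambda(\sigma)$. The *edge* from $k-1$ to $k$ has the larger of the levels of its endpoints. An edge of level $j$ has *cost* $N_j$.

**Lemma 6.** Assume the event of Lemma 5. Suppose that $k\le k'$ have level at most $j$, and that the edges between them have level at least $j$ and total cost at most $M$. If the process holds $k$ before $\mathrm{Schedule}(j,M)$, it holds $k'$ afterwards. Moreover, $\mathrm{Schedule}(1,M)$ uses at most $M(2+\log_2M)^J$ labels for $M\ge1$.

## 5 Performance Guarantees

**Theorem 1 (Lower bound).** For every $\alpha\in(0,1)$ there are $\epsilon_0,C_0,c>0$ such that the following holds for $A\ge A_0$, $\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-C_0}$.

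Consider a margin-based SGD method that draws at most $2^{1/\epsilon}$ examples and queries at most $N$ labels. Suppose that for every $(A,\alpha)$-TNC distribution with marginal $N(0,I_d)$, with probability at least $\frac12$, some iterate or its negation has excess error at most $\epsilon$.

(a) If $\alpha>\frac13$, then $N\ge c\,d\,\epsilon^{-\mu}/\sqrt{\ln(1/\epsilon)}$.

(b) If $\alpha>\frac13$ and $\psi$ is a constant depending only on $d,\epsilon,A,\alpha$, then $N\ge c\,d\,\epsilon^{-\mu_0}/\sqrt{\ln(1/\epsilon)}$.

(c) If $\alpha\le\frac13$, then $N\ge d^{1+c}$.

*Proof.* After a rotation, a fixed starting point is $e_1$. We run the method on $D_\tau$ and apply Lemma 3 twice.

*The iterates do not approach $w^*$.* Take $\Phi_1$ with $H=\omega$. Shrinking $P$ decreases $b$. Hence $\Phi_1((1-\gamma)P)\le\Phi_1(P)-\gamma p_2$, and if $p_2<0$ then $\Phi_1((1-\gamma)P)\le\theta\rho\le\omega/4$. This gives condition 1. If $\omega/2<\Phi_1<\omega$, then $p_2\in[\omega/4,\omega]$, which gives condition 2.

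In this range $\langle\nabla\Phi_1,P\rangle\ge0$. By Lemma 2, $\langle\nabla\Phi_1,G\rangle_+$ is at most $C\rho$, and it vanishes unless $\ell^2\le C\theta^2\rho$. In that case $b\ge c$ and $\|P\|^2\ge\frac12$, so $\langle\nabla\Phi_1,P\rangle\ge c/\theta$. The left side of condition 3 is therefore at most
$$\big(Ch\rho-ch^2d/\theta\big)_+ .$$
So we may always take $B=C\theta\rho^2/d$. We may take $B=0$ if every step has $h\ge C_2\theta\rho/d$, for a suitable constant $C_2$.

*The iterates do not approach $-w^*$.* Take $\Phi_2(P)=-\langle P,w^*\rangle$ with $H=a\theta\rho$. Conditions 1 and 2 are immediate. Suppose $H/2<\Phi_2<H$ and $|u|\le1/\theta$. Then $\mathbb E[|\langle w^*,x\rangle|\mid u]\ge\frac12$, and $a\rho\le|f|\le\frac12$ gives
$$\langle w^*,G\rangle=\mathbb E\big[|f|\,|\langle w^*,x\rangle|\;\big|\; u\big]-u\langle w,w^*\rangle\,\mathbb E[f\mid u]\ge\frac{a\rho}2-\frac{H}{2\theta}=0.$$
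So condition 3 holds with $B=0$.

*Combining the two barriers.* In both applications we can take $K\le\tau^{-C}$. Suppose $d\ge\tau^{-C_3}$ for a large constant $C_3$, so that $K^Cd^{-3/2}\le d^{-5/4}$.

Both potentials start at or below their value of $H/2$ if $w_0=e_1$, or if $\|P\|\le d^{-1/4}$. A random start violates the latter with probability at most $2/\sqrt d\le\epsilon$. Each drawn margin is standard normal given the past. So some margin exceeds $1/\theta$ in absolute value with probability at most $2^{1/\epsilon}e^{-1/(2\theta^2)}\le\epsilon$.

If neither barrier is reached, every iterate has $\angle(w,w^*)\ge\sin\theta-\omega\ge\theta/2$ and $\angle(-w,w^*)\ge1$. By Lemma 1 the method then fails. With $B$ from the first application,
$$\mathbb P(\text{success})\le CN\big(B/\omega+d^{-5/4}\big)+2\epsilon.\tag{2}$$
Taking $B=C\theta\rho^2/d$ yields
$$N\ge c\min\Big\{\frac{d\,\tau^{1-2\kappa}}{\theta\sqrt{\ln(1/\tau)}},\ d^{5/4}\Big\}.\tag{3}$$

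For (a), the choice $\tau=\theta^{2/(2-\kappa)}$ gives $\tau^{1-2\kappa}/\theta=\theta^{-3\kappa/(2-\kappa)}$. The choice $\tau=\theta/20$ gives $\tau^{1-2\kappa}/\theta\ge c\theta^{-2\kappa}$. For large $C_0$, both satisfy $d\ge\tau^{-C_3}$, and the first term in (3) is the smaller one.

For (c), apply (3) with $\tau=d^{-1/C_3}$, and note that $1-2\kappa\le-3$.

For (b), take $\tau=\theta^{2/(2-\kappa)}$, so that $\theta\rho=\theta^{(2+\kappa)/(2-\kappa)}$. Given (a), it suffices to show $N\ge cd/(\theta\rho)$. There are two cases.

- If $\psi\ge2C_2\theta\rho/d$, then $h\ge\min\{\psi,d^{-1/2}\}/\sqrt2\ge C_2\theta\rho/d$. So (2) holds with $B=0$, and $N\ge cd^{5/4}\ge cd/(\theta\rho)$.
- Otherwise, run the method on noiseless Gaussian data with $w^*=e_2$. With probability at least $0.9$, $|p_2|$ starts below $\frac14$, and success requires $|p_2|\ge\frac12$. Each label increases $|p_2|$ by at most $\psi|\langle e_2,x_\perp\rangle|$, which has mean at most $\psi$. Markov's inequality gives $N\ge c/\psi\ge cd/(\theta\rho)$. ∎

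**Remark.** The bound (2) is linear in $N$ apart from the term $2\epsilon$. Theorem 1 therefore also bounds the total number of labels in up to $\frac1{8\epsilon}$ independent runs with preassigned budgets. This covers the repetitions, iterate selection and sign test of Li and Zhang.

**Theorem 2 (Matching upper bound).** Let $D$ have a well-behaved marginal and satisfy the $(A,\alpha)$-TNC with $\alpha\in(\frac13,1)$. Let $\angle(w_0,w^*)\le3$ and $\bar d=\max\{d,\epsilon^{-\frac{1-\alpha}{3\alpha-1}}\}$. In each of the following settings, the last iterate of the Active-PSGD update has excess error at most $\epsilon$ with probability at least $1-\delta$.

(a) With suitable constant $\sigma$ and $\psi$, after $\tilde O(\bar d\epsilon^{-\mu_0})$ labels.

(b) For any constant $\nu>0$, with a suitable data-independent sequence of pairs $(\sigma,\psi)$, after $\tilde O(\bar d\epsilon^{-\mu-\nu})$ labels.

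A uniformly random $w_0$ meets the assumption with probability at least $0.95$. Each label takes $O(1/\sigma)=\tilde O(\epsilon^{-\frac{2\alpha}{3\alpha-1}})$ unlabeled examples in expectation.

*Proof.* By (1), an angle of at most $\epsilon/\Lambda^3$ suffices. In every stage, $d_r=\tilde O(\bar d)$.

(a) Use a single stage with $\bar r=3$, $r=\epsilon/\Lambda^3$ and $\psi=r\underline\lambda(\sigma)/(d_r\Lambda^5)$. By Lemma 4, this step is safe for every checkpoint. The process initially holds checkpoint $0$. By Lemmas 4 and 5, it holds the last checkpoint, and so has angle at most $r$, at all times after
$$\sum_{m\le4/\sigma}\Big\lceil\frac{C_1\Lambda\sigma}{\psi\,\underline\lambda(m\sigma)}\Big\rceil=\tilde O\Big(\frac{\sigma^{1-\kappa}+1}{\psi}\Big)=\tilde O\Big(d_r\big(r^{-\frac{3\kappa}{2-\kappa}}+r^{-\frac{2+\kappa}{2-\kappa}}\big)\Big)$$
labels.

(b) Start with the stage $(\bar r,r)=(3,\frac1{10})$. Then halve $r$ repeatedly, with $\bar r=2r$, until $r\le\epsilon/\Lambda^3$. There are at most $\Lambda$ stages, each with at most $Cr/\sigma$ checkpoints.

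Fix a stage. At least $\frac r{5\sigma}$ checkpoints have $s_k\ge\bar r$, and at least that many have $s_k\le r-\sigma$. By Lemma 4, each group contains a checkpoint of level 1. The process initially holds the one in the first group. If it holds the one in the second group, the stage has succeeded.

The checkpoint with the $m$-th smallest $\lambda_k$ has a level $j$ with
$$\lambda^{(j)}\ge\min\{\lambda_k/\Gamma,\ \lambda^{(1)}\}\ge c\,\underline\lambda(m\sigma)/\Gamma.$$
Each checkpoint lies on at most two edges. So the total cost of all edges is at most
$$M:=2\sum_{m\le Cr/\sigma}\Big\lceil\frac{C\Gamma^2\Lambda^6d_r\,\sigma}{r\,\underline\lambda(m\sigma)^2}\Big\rceil=\tilde O\Big(\Gamma^2d_r\big(r^{-\frac{3\kappa}{2-\kappa}}+r^{-2\kappa}\big)\Big).$$
The number $M$ does not depend on the data. By Lemma 6, $\mathrm{Schedule}(1,M)$ completes the stage with $\tilde O(M)$ labels. A large enough constant $J$ gives $\Gamma^2=\tilde O(\epsilon^{-\nu})$. A union bound over the stages finishes the proof. ∎

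## 6 Conclusions and open problems

In high dimension, the optimal label exponent of margin-based SGD under Tsybakov noise is $\frac{3-3\alpha}{3\alpha-1}$ for $\alpha\in(\frac13,\frac23]$ and $\frac{2-2\alpha}\alpha$ for $\alpha\in[\frac23,1)$. Much of the earlier exponent came from aiming at a stationary point, but its pole at $\alpha=\frac13$ belongs to the method.

Our lower bound does not apply to all efficient learners. In particular, Definition 3 excludes momentum, preconditioning, and the averaging and ball projections of Zhang and Li (2021). It would be interesting to know which of these help. The exact label complexity of SGD when $d$ is small compared with $1/\epsilon$ also remains open.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- P. Awasthi, M.-F. Balcan, N. Haghtalab, H. Zhang. Learning and 1-bit compressed sensing under asymmetric noise. *COLT*, 2016.
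- M.-F. Balcan, P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.
- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, 1977.
- W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, P. Parys. Universal trees grow inside separating automata. *SODA*, 2019.
- I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.
- I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020a.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. A polynomial time algorithm for learning halfspaces with Tsybakov noise. arXiv:2010.01705, 2020b.
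- A. Guillory, E. Chastain, J. Bilmes. Active learning as non-convex optimization. *AISTATS*, 2009.
- M. Jurdziński, R. Lazić. Succinct progress measures for solving parity games. *LICS*, 2017.
- O. Kinouchi, N. Caticha. Optimal generalization in perceptrons. *J. Phys. A*, 1992.
- Y. Li, C. Zhang. Efficient active learning halfspaces with Tsybakov noise: a non-convex optimization approach. *AISTATS*, 2024. arXiv:2310.15411.
- A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 2004.
- S. Yan, C. Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. *NeurIPS*, 2017.
- C. Zhang, Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. *COLT*, 2021. arXiv:2102.05312.

## Appendix A: Key lemmas

### Proof of Lemma 1

The first term of $f$ is either $0$ or $\frac14h_{w^*}$. So $f$ has the sign of $h_{w^*}$, and $\frac12-\eta=\frac12|f|\ge\frac a2g$. It suffices to show that $\mathbb P(g(x_1)\le t)\le t^{1/\kappa}$.

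This is trivial for $t<\rho$ and for $t\ge1$. For $t\in[\rho,1)$, the event implies $|x_1|\le\max\{\tau,\theta\sqrt t\}$, so its probability is at most this maximum. We have $\tau=\rho^{1/\kappa}\le t^{1/\kappa}$. Also $\theta\sqrt t\le t^{1/\kappa}$. For $\kappa\ge2$ this is clear, and for $\kappa<2$ it follows from $t\ge\rho\ge\theta^{2\kappa/(2-\kappa)}$.

If $\angle(w,w^*)\ge\theta/2$, the two halfspaces disagree with probability at least $\theta/7$. Outside the set $\{|x_1|\le\theta/20\}$ we have $g\ge\frac1{400}$. The excess error is therefore at least $\frac a{400}(\frac\theta7-\frac\theta{20})>\epsilon$. ∎

### Proof of Lemma 2

All constants in this proof are absolute. Write $G=G_0+G_1$, corresponding to the two terms of $f$. Given $u$, we have $x_\perp\sim N(0,I-ww^\top)$.

*The term $G_1$.* By Cauchy–Schwarz, $\|G_1\|\le a\,\mathbb E[g(x_1)^2\mid u]^{1/2}$. Given $u$, the coordinate $x_1$ is distributed as $Y+p_2Z$, where $Y=up_1+\ell Z'$ and $Z,Z'$ are independent standard normals.

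By the choice of $\omega$, $\mathbb P(|p_2Z|>\tau/2)\le\rho^2$. Outside this event, either $|x_1|\le\tau$ or $|x_1|\le2|Y|$, so $g(x_1)\le\rho+4Y^2/\theta^2$. Since also $g\le1$,
$$\|G_1\|\le Ca(\rho+\Upsilon).$$

*The term $G_0$.* Let $\vartheta_1=\angle(w,w^*)$ and $\vartheta_2=\angle(w,e_2)$. Let $n_1,n_2$ be the normalized projections of $w^*,e_2$ onto $w^\perp$, and let $\chi=\angle(n_1,n_2)$. Put $\varphi_i=\varphi(u\cot\vartheta_i)$, where $\varphi$ is the standard normal density. Since $\mathbb E[Z\operatorname{sign}(Z+t)]=2\varphi(t)$,
$$G_0=\tfrac14(\varphi_1n_1-\varphi_2n_2),\qquad\langle e_2,G_0\rangle=-\tfrac14W\sin\vartheta_2,\qquad W:=\varphi_2-\varphi_1\cos\chi.$$
We claim that $W\ge c\Upsilon$ and $\|G_0\|\le C\sqrt W$.

Computing the volume spanned by $w,w^*,e_2$ in two ways gives
$$\sin\vartheta_1\sin\vartheta_2\sin\chi=\ell\cos\theta.$$
Also $\sin^2\vartheta_1=\ell^2+(p_1\sin\theta-p_2\cos\theta)^2$, so $\sin\vartheta_1\le\ell+2\theta$. It follows that
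$$|\cos\chi|\le1-c\min\{1,\ell^2/\theta^2\}.$$
Next, $\varphi_2\ge\varphi(0)(1-u^2p_2^2)$ and $u^2p_2^2\le(\omega/\theta)^2\Upsilon$. Recall that $\omega/\theta$ is as small as we wish.

If $\ell\ge\theta$, these bounds give $W\ge c$, and both claims follow.

If $\ell<\theta$, then $|\cot\vartheta_1|\ge\frac1{4\theta}\ge|\cot\vartheta_2|$. So $\varphi_1\le\varphi_2$, and
$$\frac{W}{\varphi(0)}\ge1-e^{-u^2/(32\theta^2)}\Big(1-\frac{c\ell^2}{\theta^2}\Big)-\frac{\omega^2}{\theta^2}\Upsilon\ge c'\Upsilon.$$
Moreover, $16\|G_0\|^2=\varphi_1^2+\varphi_2^2-2\varphi_1\varphi_2\cos\chi\le2\varphi_2W$. This proves the claim.

*Conclusion.* Since $G\perp w$ and $\|w-P\|=\ell$, we have $|\langle P,G\rangle|\le\ell\|G\|$. By AM–GM, $2b^2\ell/\theta\le2b\ell/\theta\le\sqrt\rho$. Therefore
$$\langle\nabla\Phi_1,G\rangle\le-\tfrac15W+C\sqrt{\rho W}+Ca(\rho+\Upsilon).$$
Now use $C\sqrt{\rho W}\le\frac W{20}+C'\rho$, and fix $a$ so small that $Ca\Upsilon\le\frac W{20}$. The right side is then at most $C''\rho-\frac W{10}$. ∎

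### Proof of Lemma 3

Condition on the past, on the decision to query, and on the margin $u$, with $|u|\le1/\theta$. Then $x_\perp\sim N(0,I-ww^\top)$. Let $\xi$ be its projection onto the plane and let $X=\|x_\perp\|^2$. The update reads
$$P'=(1-\gamma)P+\hat h\,y\,\xi,\qquad\hat h=\frac{\psi}{\sqrt{1+\psi^2X}},\qquad\gamma=1-\frac1{\sqrt{1+\psi^2X}}.$$
We use three facts.

- We have $|\hat h-h_y|\le h\zeta$, where $\zeta=|\sqrt{d/X}-1|$. Since $X\sim\chi^2_{d-1}$, $\mathbb E\zeta^j\le C_jd^{-j/2}$ for each fixed $j$ and large $d$. In particular, $\mathbb E[\hat h\|\xi\|]\le2h$ and $\mathbb E[(\hat h\|\xi\|)^3]\le Ch^3$.
- We have $\frac12\hat h^2X\le\gamma\le\hat h^2X$. Each label has probability at least $\frac14$, so the event $E=\{h_y=h,\ X\ge d/2\}$ has probability at least $\frac15$. On $E$, $\gamma\ge h^2d/4$.
- Since $\mathbb Ex_\perp=0$, we have $\mathbb E[h_y\,y\,x_\perp]=\frac12(h_1+h_{-1})G$.

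Let $v=\Phi(P)-H/2$, $V=v_+^3$ and $\Delta=\Phi(P')-\Phi(P)$. We show that the new value $V'$ satisfies
$$\mathbb EV'-V\le H^2B+K^Cd^{-3/2}\qquad\text{whenever }\Phi(P)<H.$$
For $v>0$ we use the inequality $(v+t)_+^3\le v^3+3v^2t+3vt^2+|t|^3$.

*Case 1: $v\le0$.* By condition 1, $\Phi(P')\le H/2+K\hat h\|\xi\|$. Hence $\mathbb EV'\le CK^3d^{-3/2}$.

*Case 2: $v>0$ and $h\ge\frac{240K}{Hd}$.* By condition 2,
$$\Delta\le\tilde\Delta:=K\hat h\|\xi\|-15Kh\,\mathbf 1_E.$$
Here $\mathbb E\tilde\Delta\le-Kh$, and $\mathbb E|\tilde\Delta|^j\le C(Kh)^j$ for $j\le3$. So
$$\mathbb EV'-V\le-3v^2Kh+Cv(Kh)^2+C(Kh)^3.$$
Maximizing over $v$ bounds this by $C'(Kh)^3\le C'K^3d^{-3/2}$.

*Case 3: $v>0$ and $h<\frac{240K}{Hd}$.* Now $\mathbb E\|P'-P\|^j\le C(h+h^2d)^j\le(K^C/d)^j$ for $j\le3$. Condition 2 implies $\langle\nabla\Phi,P\rangle\ge0$. Taylor's theorem, the three facts and condition 3 give
$$\mathbb E\Delta\le h\langle\nabla\Phi,G\rangle_+-\frac{h^2d}{20}\langle\nabla\Phi,P\rangle+K^Cd^{-3/2}\le B+K^Cd^{-3/2}.$$
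Also $\mathbb E\Delta^2+\mathbb E|\Delta|^3\le K^Cd^{-2}$. Since $v\le H/2$, the bound follows.

Finally, stop the process when $\Phi\ge H$, or just before a query with $|u|>1/\theta$. Initially $V=0$. So after $N$ labels the stopped process has $\mathbb EV\le N(H^2B+K^Cd^{-3/2})$. Reaching $H$ forces $V\ge H^3/8$, and Markov's inequality completes the proof. ∎

### Proof of Lemma 4

For each of the $m$ checkpoints, pick any unit $v_k$ with $|\angle(v_k,w^*)-s_k|\le3\sigma$. Let $S=\sum_k\mathbf 1_{T(v_k)}$, so that $\mathbb ES\ge LRm\sigma$.

Let $\tilde\vartheta_k\in[0,\frac\pi2]$ be the angle between the lines spanned by $v_k$ and $w^*$. The angle between lines is a metric, so $\sin\angle(v_k,v_{k'})\ge\frac2\pi|\tilde\vartheta_k-\tilde\vartheta_{k'}|$. In the plane of $v_k$ and $v_{k'}$, the two bands meet in a parallelogram of area $4\sigma^2/\sin\angle(v_k,v_{k'})$. Thus
$$\mathbb P\big(T(v_k)\cap T(v_{k'})\big)\le C\min\Big\{\sigma,\frac{\sigma^2}{|\tilde\vartheta_k-\tilde\vartheta_{k'}|}\Big\}.$$
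An interval of length $\sigma$ contains $O(1)$ of the numbers $\tilde\vartheta_{k'}$. Summing a harmonic series gives $\mathbb ES^2\le Cm\sigma\Lambda$.

Let $t=c(m\sigma/\Lambda)^\kappa$, with $c$ small enough that $At^{1/\kappa}\,\mathbb ES^2\le\frac14(\mathbb ES)^2$. By Cauchy–Schwarz and the TNC,
$$\sigma\sum_k\lambda(v_k)=\mathbb E[|f|S]\ge t\Big(\mathbb ES-\sqrt{\mathbb ES^2\cdot\mathbb P(|f|\le t)}\Big)\ge\tfrac12tLRm\sigma.$$
So $\max_k\lambda(v_k)\ge c_1(m\sigma/\Lambda)^\kappa$. Taking the infimum over each $v_k$ proves the lemma. ∎

### Proof of Lemma 5

*Drift.* We have $q_\sigma(u)\le e^{-|u|/\sigma}$, and $q_\sigma(u)\ge\frac16$ for $|u|\le\sigma$. By Definition 2, $c\sigma\le\mathbb Eq_\sigma(u)\le C\sigma\Lambda$. In particular, the law of a queried example is at most $C/\sigma$ times $D_X$.

Suppose $\vartheta=\angle(w,w^*)$ is within $3\sigma$ of $s_k$. Then $\vartheta\in[\frac r2,\pi-\frac r2]$, so $\sin\vartheta\ge r/4$. The signs of $z$ and $\langle w^*,x\rangle=u\cos\vartheta+z\sin\vartheta$ can differ only if $|z|\le|u|/\sin\vartheta$. Hence
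$$\mathbb E[q_\sigma(u)\,yz]\ge\frac R{24}\sigma\lambda_k-\frac{8U\sigma^3}{\sin^2\vartheta}\ge c\sigma\lambda_k.\tag{4}$$
The last step uses $\sigma^2/r^2=\sigma^\kappa/\Lambda^4$ and $\lambda_k\ge c_1(\sigma/\Lambda)^\kappa$.

For the example queried at $w_i$, let $Y_i=yz\,\mathbf 1(|z|\le\Lambda)$. Truncation changes the conditional mean by at most $C\Lambda e^{-\Lambda/\beta}/\sigma$. So $\mathbb E[Y_i\mid\text{past}]\ge c\lambda_k/\Lambda$ whenever $\vartheta_i=\angle(w_i,w^*)$ is within $3\sigma$ of $s_k$.

*The good event.* Let $\psi^{(i)}$ be the step taken from $w_i$. By the tail bound, Azuma's inequality and a union bound, the following hold with probability at least $1-\delta/\Lambda$. Every queried example has $|z|\le\Lambda$ and $\|x\|\le\sqrt d\Lambda$. For all $i<j$,
$$\sum_{l=i}^{j-1}\psi^{(l)}\big(\mathbb E[Y_l\mid\text{past}]-Y_l\big)\le C\Lambda^{3/2}\Big(\sum_{l=i}^{j-1}(\psi^{(l)})^2\Big)^{1/2}.\tag{5}$$
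We work on this event.

*One step.* Every step has $\psi\le Cr/(d_r\Lambda^5)$, and
$$\cos\vartheta_{i+1}=\frac{\cos\vartheta_i+\psi Y_i\sin\vartheta_i}{\sqrt{1+\psi^2\|x_\perp\|^2}}=\cos\vartheta_i+\psi Y_i\sin\vartheta_i+O(\psi^2d\Lambda^2).$$
If $\vartheta_i\in[\frac r2,\pi-\frac r2]$, this increment is much smaller than $\sin^2\vartheta_i$. Expanding $\arccos$ to second order gives
$$|\vartheta_{i+1}-\vartheta_i+\psi Y_i|\le C\psi^2d\Lambda^2/r.\tag{6}$$
Since $d_r\ge r/\sigma$, it follows that $|\vartheta_{i+1}-\vartheta_i|\le\sigma/4$. If instead $\vartheta_i<r/2$, then $\vartheta_{i+1}\le r/2+\psi\|x\|\le3r/4$. So, for every $k$,
$$\vartheta_i\le s_k\ \Longrightarrow\ \vartheta_{i+1}\le s_k+\sigma/4.\tag{7}$$

*Many steps.* Suppose steps $i,\dots,j-1$ are safe for $k$, and $\vartheta_i,\dots,\vartheta_{j-1}$ are within $3\sigma$ of $s_k$. Let $\Psi$ be the sum of these step sizes. The errors in (6) add up to at most $C\lambda_k\Psi/\Lambda^4$. By AM–GM, the right side of (5) is at most
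$$C\Lambda^{3/2}\sqrt{\frac{r\lambda_k\Psi}{d_r\Lambda^5}}\le\frac{c\lambda_k\Psi}{4\Lambda}+\frac{C'r}{d_r\Lambda}\le\frac{c\lambda_k\Psi}{4\Lambda}+\frac\sigma4,$$
where $c$ is the drift constant. Therefore
$$\vartheta_j\le\vartheta_i+\frac\sigma4-\frac{c\lambda_k}{2\Lambda}\Psi.\tag{8}$$

For item 1, consider the last time at which the angle was at most $s_k$. By (7), the next angle is at most $s_k+\sigma/4$. By induction using (8), all later angles are at most $s_k+\sigma/2$.

For item 2, the angle starts at most $s_{k-1}+\sigma=s_k+2\sigma$. As long as it has stayed above $s_k$, induction using (8) bounds it by $s_k+\frac94\sigma-\frac{c\lambda_k}{2\Lambda}\Psi$. With $C_1=6/c$, it must fall to $s_k$ or below during the given steps. The remaining steps are safe for $k$, so the process holds $k$ at the end. ∎

### Proof of Lemma 6

$\mathrm{Schedule}(j,M)$ uses only the step sizes $\psi_j,\dots,\psi_J$. These are safe for every checkpoint of level at most $j$. So such a checkpoint, once held, stays held throughout the call. This settles the case $k=k'$. That case includes $M<N_j$, because every edge costs at least $N_j$.

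Otherwise we use induction on the recursion. Cut the path from $k$ to $k'$ at all checkpoints of level at most $j$. Each piece is either a single edge of level $j$, or consists of edges of level at least $j+1$. Choose a piece such that the edges before it cost at most $M/2$, and so do the edges after it.

By induction, after line 2 the process holds the start of this piece. If the piece is a single edge of level $j$, line 3 crosses it by Lemma 5. Otherwise line 4 crosses it by induction. In both cases the process holds the end of the piece after line 4. By induction, it holds $k'$ after line 5.

For the label count, let $t_j$ be the supremum, over $M'\le M$, of the number of labels used by $\mathrm{Schedule}(j,M')$ divided by $M'$. Unrolling lines 2 and 5 gives at most $1+\log_2M$ layers of nonempty calls. The arguments in each layer sum to $M'$. Hence $t_j\le(1+\log_2M)(1+t_{j+1})$. Since $t_{J+1}=0$, we get $t_1\le(2+\log_2M)^J$. ∎
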